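# Sharp Stability Estimates for Physics-Informed Deep Inverse Operator Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Physics-informed deep inverse operator networks (PI-DIONs) learn the solution map of an inverse problem from unlabeled measurements. Their main theoretical guarantee, due to Cho and Son, bounds the error on an unseen input by the training loss, using of order $\varepsilon^{-4}$ grid points for accuracy $\varepsilon$. We show that this guarantee needs correction and determine its sharp form. For the reaction-diffusion source problem, we find the optimal dependence on the physics loss, the data loss, the number of sensors and the number of training functions, and, up to a logarithm, on the number of collocation points. The two losses enter with different exponents. The number of training functions is independent of the trunk network, and neither the inputs nor the weights need to be bounded. For the Helmholtz source problem, of order $\log^d(1/\varepsilon)$ grid points suffice, and this many sensors are necessary. The estimate also extends to Darcy flow, which was left open.

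## 1 Introduction

Neural networks are now a common tool for approximating the solution operators of partial differential equations (PDEs). In physics-informed training, the residual of the equation takes the place of labeled solutions. The central theoretical question is then whether a small loss, computed from finitely many functions at finitely many points, forces a small error on a new function.

Generalization bounds for DeepONets were proved by Lanthaler et al. (2022) and, under physics-informed training, by Yang (2024). They depend on the size of both the branch and the trunk. Gopalani et al. (2022) replace size by weight norms. Reinhardt et al. (2024) obtain convergence rates from labeled data, and Qiu et al. (2026) prove equivalence of residual and error for well-posed nonlinear forward problems.

Inverse problems are usually only conditionally stable. Mishra and Molinaro (2022), Zhang et al. (2023) and Zhang and Liu (2023) use conditional stability to analyze networks trained on a single instance; see Cen et al. (2025) for a survey. Wu et al. (2026) study the approximation of inverse maps by DeepONets.

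The closest work is that of Cho and Son (2025), who introduced PI-DIONs. Their Theorem 3 assumes uniformly bounded inputs, outputs and residuals, grids of size $\gtrsim\epsilon^{-2}$, and a number of training functions governed by covering numbers of the whole network. It asserts an error of at most $\sqrt\epsilon$ with probability at least
$$(1-2\delta)\big(1-2\sqrt\epsilon-(\mathcal L_{physics}+\mathcal L_{data})/\sqrt\epsilon\big).$$
This linear dependence on the loss cannot hold, and boundedness alone gives no stability (Remark 1). The contributions of this paper are the following.

- We prove a Hölder stability estimate for the same discrete loss, uniformly over all trunk networks. It needs only a second moment of the input distribution in a smoothness norm.
- We reduce the grid sizes for accuracy $\varepsilon$ from $\varepsilon^{-4}$ to a smaller power for the reaction-diffusion problem, and to $\log^d(1/\varepsilon)$ for the Helmholtz problem. We also cover Darcy flow.
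- For the reaction-diffusion problem, we show that every term of the estimate is optimal, apart from one logarithm.

## 2 The networks and their loss

Let $\Omega\subset\mathbb R^d$ be the unit cube or a bounded connected open set with smooth boundary, and put $\Omega_T=\Omega\times(0,1)$. We study an equation $\mathcal N(u,s)=0$ with boundary condition $\mathcal B(u)=0$. Pairs $z=(u,s)$ lie in a Hilbert space $(\mathcal H,\|\cdot\|)$ specified in Section 3.1, and $\mathcal Z\subset\mathcal H$ is the set of solutions.

Three grids are drawn once, independently and uniformly, and are shared by all functions. They consist of $K$ interior points $x_k$, $M$ boundary points $x'_j$, and $L$ sensors $x''_l$ in the measurement set $\Omega_m$. From the measurement $y=y(z)=(u(x''_l))_{l\le L}$, a *network* predicts
$$\hat z=(\hat u,\hat s)=\sum_{j=1}^p b_j(y)\,t_j .$$
The branch $b:\mathbb R^L\to\mathbb R^p$ belongs to a given class. The trunk functions $t_j\in\mathcal H$ are **arbitrary**. The architecture of Cho and Son is the case in which each $t_j$ has one vanishing component. Define
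$$\ell_1(z)=\frac1K\sum_k\mathcal N(\hat z)(x_k)^2+\frac1M\sum_j\mathcal B(\hat u)(x'_j)^2,\qquad \ell_2(z)=\frac1L\sum_l(\hat u-u)(x''_l)^2,$$
and let $E(z)=\|\hat u-u\|_{L^2}+\|\hat s-s\|_{L^2}$ be the error over the whole domain.

Let $\mu$ be a probability measure on $\mathcal Z$ with finite second moment, and let $z_1,\dots,z_N$ be independent samples from it. The two losses and the scale of the problem are
$$\mathcal L_{physics}=\frac1N\sum_i\ell_1(z_i),\qquad \mathcal L_{data}=\frac1N\sum_i\ell_2(z_i),\qquad \mathcal R^2=\int\|z\|^2d\mu+\frac1N\sum_i\|\hat z_i\|^2 .$$
The network enters $\mathcal R$ only through its predictions on the training set.

Put $\Phi_b(y)=(1,y,b(y))$. For Darcy flow, append the products $b_i(y)b_j(y)$. Let $V\ge1$ bound the VC dimension of the sets $\{y:|\xi\cdot\Phi_b(y)|>1\}$, as $b$ and the vector $\xi$ vary, on some set carrying the law of $y$. For $N\ge V$ define
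$$\beta_N=\frac{V\log(2eN/V)+\log(4/\delta)}{N}.$$
For the two linear equations, $V=O(L)$ for linear branches, and $V=O(DW\log W)$ for fully connected ReLU branches with $W$ weights and depth $D$ (Bartlett et al., 2019). We make the usual measurability assumptions on the class.

The constants $C,c>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on the equation and on $\mathcal H$, and for Darcy flow also on the number $R_0$ introduced below.

## 3 From a single instance to the inverse operator

We first bound the error of one prediction by its continuous residuals. We then pass to finite grids and to unseen functions. Finally, we show that regularized training attains the resulting rate. All proofs are in Appendix A.

### 3.1 Stability of the benchmark problems

**Informal statement.** For smooth pairs, the error is at most a power of the PDE residual plus a power of the data misfit. Both are measured in plain $L^2$, as in the loss. In contrast, the parabolic estimate of Zhang et al. (2023), on which Cho and Son rely, involves derivatives of these quantities.

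The closure of each set on which we sample is a finite union of *patches*, that is, smoothly embedded closed cubes. We fix such patches. For $\Omega_T$ and its lateral boundary we use products with $[0,1]$. For $\Omega$ we require any two patches to be joined by a chain of patches that overlap in positive measure. Sobolev norms on boundaries are taken patch by patch.

**Reaction-diffusion equation (R).** Let $g$ be smooth and positive on $[0,1]$, and set
$$\mathcal N(u,s)=\partial_tu-\Delta u-s(x)g(t),\qquad \mathcal B(u)=u|_{\partial\Omega\times(0,1)},\qquad\Omega_m=\partial\Omega_T .$$
The opposite sign of $\Delta$, used by Cho and Son, reduces to this one by reversing time. For an integer $r>(d+1)/2$, let
$$\|z\|^2=\|u\|^2_{H^{r+2}(\Omega_T)}+\|u\|^2_{H^{r+2}(\partial\Omega_T)}+\|s\|^2_{H^r(\Omega)} .$$

**Helmholtz equation (H).** Let $d\ge2$, let the patches be analytic, and let $\Omega_m$ be a closed cube inside $\Omega$. For $\sigma_0,\sigma_1$ positive and analytic near $\overline\Omega$, set
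$$\mathcal N(u,s)=-\nabla\cdot(\sigma_1\nabla u)+\sigma_0u-s,\qquad\mathcal B(u)=\sigma_1\partial_\nu u .$$
Fix $a\in(0,1]$ and let $\|v\|_{\mathcal A}^2=\sum_\alpha(a^{|\alpha|}/\alpha!)^2\|\partial^\alpha v\|_{L^2}^2$, summed over the pull-backs to the patches. We use
$$\|z\|^2=\|u\|^2_{H^2(\Omega)}+\|u\|^2_{\mathcal A(\Omega_m)}+\|s\|^2_{\mathcal A(\Omega)}+\|\mathcal N(z)\|^2_{\mathcal A(\Omega)}+\|\mathcal B(u)\|^2_{\mathcal A(\partial\Omega)} .$$
A solution with analytic source has finite norm when $a$ is small enough, and so does a tanh trunk.

**Darcy flow (D).** Let $f$ be smooth on $\overline\Omega$ with $f\ge c\operatorname{dist}(\cdot,\partial\Omega)^q$ for some $q\ge0$, and set
$$\mathcal N(u,s)=-\nabla\cdot(s\nabla u)-f,\qquad\mathcal B(u)=u|_{\partial\Omega},\qquad\Omega_m=\Omega .$$
The source $100x_1(1-x_1)x_2(1-x_2)$ used by Cho and Son has $q=2$. Take $\mathcal H=H^{r+2}(\Omega)\times H^{r+1}(\Omega)$ with an integer $r>d/2$, and restrict $\mathcal Z$ to $s\ge s_0>0$.

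In case (D) we fix a finite number $R_0>0$. In cases (R) and (H) we set $R_0=\infty$. With $\vartheta_n=n^{-1}\log(4n/\delta)$, the exponents and grid terms are as follows.

| | $\gamma_1$ | $\gamma_2$ | $\tau_1$ | $\tau_2$ |
|---|---|---|---|---|
| (R) | $\dfrac{r(2r+3)}{2(r+1)^2}$ | $\dfrac r{r+2}$ | $\vartheta_K^{r/(d+1)}$ | $\vartheta_L^{(r+2)/d}$ |
| (H) | $\gamma$ | $\gamma$ | $e^{-cK^{1/d}}+e^{-cM^{1/(d-1)}}$ | $e^{-cL^{1/d}}$ |
| (D) | $\dfrac r{r+q}$ | $\dfrac{r^2}{(r+2)(r+q)}$ | $\vartheta_K^{r/d}$ | $\vartheta_L^{(r+2)/d}$ |

Here $\gamma\in(0,1)$ depends only on $a$ and the geometry.

**Proposition 1.** *Let $z\in\mathcal Z$, $\hat z\in\mathcal H$ and $0<R=\|z\|+\|\hat z\|\le R_0$. Put $\varepsilon_1=\|\mathcal N(\hat z)\|_{L^2}$, adding $\|\mathcal B(\hat u)\|_{L^2(\partial\Omega)}$ in case (H), and put $\varepsilon_2=\|\hat u-u\|_{L^2(\Omega_m)}$. Then*
$$E\le CR\big[(\varepsilon_1/R)^{\gamma_1}+(\varepsilon_2/R)^{\gamma_2}\big].$$

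### 3.2 Stability of the trained operator

The first theorem handles the grids. It is uniform over all pairs, so the sensors may serve both as the input of the branch and as the nodes of the data loss.

**Theorem 1.** *Let $\delta\in(0,1)$. In case (H), assume $K,M,L\ge C\log(4/\delta)$. With probability at least $1-\delta$ over the grids, all $z\in\mathcal Z$ and $\hat z\in\mathcal H$ with $R=\|z\|+\|\hat z\|\le R_0$ satisfy*
$$E^2\le C\sum_{i=1}^2(\ell_i+\tau_i^2R^2)^{\gamma_i}R^{2-2\gamma_i}.\tag{1}$$

The second theorem handles the training functions. Whatever the trunk, the losses are nonnegative quadratic forms in $\Phi_b(y)$. Such a form is a Gaussian average of squares of linear forms, so only the level sets of linear forms have to be counted.

**Theorem 2.** *Fix any grids and any $\mu$, and let $N\ge V$. With probability at least $1-\delta$ over $z_1,\dots,z_N$, every network admits a set $G\subset\mathcal Z$ with $\mu(G^c)\le48\beta_N$ and*
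$$\int_G\ell_1\,d\mu\le8\mathcal L_{physics},\qquad\int_G\ell_2\,d\mu\le8\mathcal L_{data},\qquad\int_G\|\hat z\|^2d\mu\le\frac8N\sum_i\|\hat z_i\|^2 .$$

Together they give the main result.

**Theorem 3.** *For grids in the event of Theorem 1, any $\mu$, and $N\ge V$, the following holds with probability at least $1-\delta$ over the training functions. Every network with $\mathcal R>0$ admits a set $G\subset\mathcal Z$ such that*
$$\mu(G^c)\le48\beta_N+16\,\mathcal R^2/R_0^2$$
*and*
$$\frac1{\mathcal R^2}\int_GE^2\,d\mu\le C\left[\Big(\frac{\mathcal L_{physics}}{\mathcal R^2}+\tau_1^2\Big)^{\gamma_1}+\Big(\frac{\mathcal L_{data}}{\mathcal R^2}+\tau_2^2\Big)^{\gamma_2}\right].\tag{2}$$

By Markov's inequality, an unseen input has $E>\lambda\mathcal R$ with probability at most $\mu(G^c)$ plus $\lambda^{-2}$ times the right side of (2). At fixed $\delta$, the grid terms give relative error $O(\varepsilon)$ for the following sizes, where $\Lambda_\varepsilon=\log(1/\varepsilon)$.

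| | $K$ | $M$ | $L$ |
|---|---|---|---|
| Cho and Son, as stated | $\varepsilon^{-4}$ | $\varepsilon^{-4}$ | $\varepsilon^{-4}$ |
| Theorem 3, (R) | $\varepsilon^{-(d+1)/(r\gamma_1)}\Lambda_\varepsilon$ | $1$ | $\varepsilon^{-d/r}\Lambda_\varepsilon$ |
| Theorem 3, (H) | $\Lambda_\varepsilon^d$ | $\Lambda_\varepsilon^{d-1}$ | $\Lambda_\varepsilon^d$ |

The two powers in case (R) are always below $18/7$ and $2$, and they tend to zero as $r$ grows. For $d=1$ and $r=2$ they are $9/7$ and $1/2$.

**Remark 1.** Theorem 3 of Cho and Son does not hold as stated. Take (R) on $(0,1)$ with $g\equiv1$, the class consisting of the zero network, and $\mu$ concentrated at $\zeta\cdot(\sin\pi x,\pi^2\sin\pi x)$. Their boundedness assumptions hold, and all covering numbers equal one. The loss is at most $\zeta^2$, and the error exceeds $\zeta$. For $\sqrt\epsilon=\zeta\to0$, the asserted probability tends to $1-2\delta$, while the true probability is zero.

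Nor can boundedness replace smoothness. The uniformly bounded solutions $(n^{-2}\sin n\pi x,\pi^2\sin n\pi x)$ give loss at most $n^{-4}$ and error bounded away from zero.

### 3.3 Attaining the rate by training

The approximation result of Cho and Son uses $2N$ trunk functions to fit $N$ samples. For the linear problems, the size can be chosen independently of $N$.

**Proposition 2.** *In cases (R) and (H), there is a network with $p=L$ and a linear branch such that $\ell_1(z)=\ell_2(z)=0$ and $\|\hat z\|\le\|z\|$ for all $z\in\mathcal Z$. Suppose that a trained network brings the objective*
$$\tau_1^{-2}\mathcal L_{physics}+\tau_2^{-2}\mathcal L_{data}+\frac1N\sum_i\|\hat z_i\|^2$$
*to at most twice the value attained by this network. Then, in the event of Theorem 3,*
$$\int_GE^2d\mu\le C\big(\tau_1^{2\gamma_1}+\tau_2^{2\gamma_2}\big)\Big(\int\|z\|^2d\mu+\frac1N\sum_i\|z_i\|^2\Big).$$

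This objective uses no labels. In case (R) we have $\gamma_1>\gamma_2$, so balancing the two grid terms makes the data weight much larger than the physics weight. This is consistent with the experiments of Cho and Son, in which a larger data weight lowered the test error.

## 4 Lower bounds

In this section $\Omega$ is the unit cube, $g\equiv1$, and $\sigma_0=\sigma_1=1$. We begin with a limit that applies to every reconstruction method.

**Proposition 3.** *Let $L\ge2$. In case (R), with probability at least $1/2$ there is $z\in\mathcal Z$ with $\|z\|=1$, $y(z)=0$ and $\|s\|_{L^2}\ge c(\log L/L)^{r/d}$. In case (H), for every choice of sensors there is such a $z$ with $\|s\|_{L^2}\ge e^{-CL^{1/d}}$.*

The pairs $z$ and $-z$ produce the same data. Hence the sensor counts in the table above are necessary in the worst case, including the logarithm in case (R). The other terms of Theorem 3 cannot be improved either.

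**Theorem 4.** *In case (R), Theorem 3 becomes false, whatever the constant in (2), under each of the following changes. In (a)–(c) we take $\delta=1/4$.*

*(a) Either $\gamma_1$ or $\gamma_2$ is increased.*

*(b) The term $\tau_2$ is replaced by $o(\tau_2)$ as $L\to\infty$.*

*(c) The term $\tau_1$ is replaced by $o(K^{-r/(d+1)})$ as $K\to\infty$.*

*(d) The bound on $\mu(G^c)$ is replaced by $c\beta_N$ with a small absolute constant $c$. This applies to every $N\ge V\ge16$ and $e^{-2N}\le\delta\le1/4$, with ReLU branches.*

The counterexamples have smooth trunks and violate (2) strictly. They therefore persist for sufficiently wide tanh trunks, which are dense in $C^k$ on a cube (Hornik, 1991).

## 5 Discussion

For the reaction-diffusion problem, Theorems 3 and 4 determine how much the training loss of a PI-DION certifies about unseen inputs. The branch governs the probability of an exceptional input. The equation, the smoothness and the grids govern the error on all other inputs.

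Several questions remain. We do not know whether the logarithm in $\tau_1$ is needed, and we do not claim that the Hölder exponents for (H) and (D) are optimal. The prediction must be linear in the branch output, which excludes the final sigmoid in the Darcy experiment of Cho and Son. We also do not analyze the convergence of the optimizer.

## References

- J. Apraiz and L. Escauriaza (2013). Null-control and measurable sets. *ESAIM Control Optim. Calc. Var.* 19.
- P. Bartlett, N. Harvey, C. Liaw and A. Mehrabian (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *J. Mach. Learn. Res.* 20.
- A. Bonito, A. Cohen, R. DeVore, G. Petrova and G. Welper (2017). Diffusion coefficients estimation for elliptic partial differential equations. *SIAM J. Math. Anal.* 49.
- S. Boucheron, O. Bousquet and G. Lugosi (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9.
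- Yu. Brudnyi and M. Ganzburg (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7.
- S. Cen, B. Jin, Q. Quan and Z. Zhou (2025). Numerical analysis of unsupervised learning approaches for parameter identification in PDEs. arXiv:2508.15381.
- S. W. Cho and H. Son (2025). Physics-informed deep inverse operator networks for solving PDE inverse problems. *ICLR*; arXiv:2412.03161.
- P. Gopalani, S. Karmakar, D. Kumar and A. Mukherjee (2022). Towards size-independent generalization bounds for deep operator nets. arXiv:2205.11359.
- K. Hornik (1991). Approximation capabilities of multilayer feedforward networks. *Neural Networks* 4.
- V. Koltchinskii and S. Mendelson (2015). Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.*
- D. Krieg and M. Sonnleitner (2024). Random points are optimal for the approximation of Sobolev functions. *IMA J. Numer. Anal.* 44.
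- S. Lanthaler, S. Mishra and G. Karniadakis (2022). Error estimates for DeepONets: a deep learning framework in infinite dimensions. *Trans. Math. Appl.* 6.
- S. Mishra and R. Molinaro (2022). Estimates on the generalization error of physics-informed neural networks for approximating a class of inverse problems for PDEs. *IMA J. Numer. Anal.* 42.
- Y. Qiu, W. Dahmen and P. Chen (2026). Variationally correct physics-informed operator learning for nonlinear partial differential equations. arXiv:2611.21469.
- N. Reinhardt, S. Wang and J. Zech (2024). Statistical learning theory for neural operators. arXiv:2412.17582.
- W. Rundell (1980). Determination of an unknown non-homogeneous term in a linear partial differential equation from overspecified boundary data. *Appl. Anal.* 10.
- S. Vessella (1999). A continuous dependence result in the analytic continuation problem. *Forum Math.* 11.
- H. Wendland and C. Rieger (2005). Approximate interpolation with applications to selecting smoothing parameters. *Numer. Math.* 101.
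- W.-J. Wu, T. Li and W.-W. Lin (2026). A unified DeepONet framework for logarithmically stable infinite-dimensional inverse problems. arXiv:2606.07122.
- Y. Yang (2024). DeepONet for solving nonlinear partial differential equations with physics-informed training. arXiv:2410.04344.
- H. Zhang and J. Liu (2023). On the recovery of internal source for an elliptic system by neural network approximation. *J. Inverse Ill-Posed Probl.* 31.
- M. Zhang, Q. Li and J. Liu (2023). On stability and regularization for data-driven solution of parabolic inverse source problems. *J. Comput. Phys.* 474.

## Appendix A. Proofs

Throughout, $v=\hat u-u$, $h=\hat s-s$ and $e=\mathcal N(\hat z)$. We write $\|\cdot\|_2$ for the norm of $L^2(\Omega)$.

### A.1 Proof of Proposition 1

**Lemma 1.** *For $h\in H^r(\Omega)$ and $0<\rho\le1$ there is $\varphi\in C_c^\infty(\Omega)$, supported at distance $\gtrsim\rho$ from $\partial\Omega$, such that $\|\varphi\|_{H^k}\lesssim\rho^{-k}$ for $0\le k\le4$ and*
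$$\|h\|_2\lesssim\Big|\int h\varphi\Big|+\rho^r\|h\|_{H^r}.$$

*Proof.* Choose the patch on which $h$ has the largest $L^2$ norm. After pulling back and absorbing the Jacobian into $\varphi$, we may work on the unit cube. Divide it into cubes of side $1/\lceil1/\rho\rceil$. The Bramble–Hilbert lemma gives a piecewise polynomial $P$ of degree less than $r$ with $\|h-P\|_2\lesssim\rho^r\|h\|_{H^r}$.

Let $\chi$ consist of rescaled copies of a fixed nonzero, nonnegative bump, one in the middle half of each cube. Set $\varphi=\chi P/\|P\|_2$, or $\varphi=0$ if $P=0$. Equivalence of norms on polynomials gives the bounds on $\varphi$, and also $\int P\varphi\gtrsim\|P\|_2$. Hence $\|P\|_2\lesssim|\int h\varphi|+\|h-P\|_2$. ∎

The next lemma is a form of propagation of smallness (Vessella, 1999; Apraiz and Escauriaza, 2013). We include a proof that is valid up to the boundary.

**Lemma 2.** *Let $0<\kappa\le1$. There are $C$ and $\theta\in(0,1)$, depending only on $j,a,\kappa$, such that $\sup|w|\le C\|w\|_{L^2(G)}^\theta$ whenever $\|w\|_{\mathcal A([0,1]^j)}\le1$ and $G\subset[0,1]^j$ has measure at least $\kappa$.*

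*Proof.* Sobolev embedding and $(\alpha+\alpha')!\le2^{|\alpha|+|\alpha'|}\alpha!\,\alpha'!$ give $|\partial^\alpha w|\lesssim\alpha!(2/a)^{|\alpha|}$. On a box with sides at most $2\eta$, a Taylor polynomial of degree $k$ therefore has error $\lesssim(4j\eta/a)^{k+1}$. Put $\Lambda=8j/\kappa$ and fix $\eta$ with $1/\eta\in\mathbb N$ and $4j\eta/a\le1/(2\Lambda)$.

The inequality of Brudnyi and Ganzburg (1973) states that
$$\sup_Q|P|\le(4j|Q|/|G'|)^k\sup_{G'}|P|$$
for a convex body $Q\subset\mathbb R^j$, a subset $G'$ of positive measure, and $\deg P\le k$. So if $Q$ is a box as above and $|G'|\ge\kappa|Q|/2$, then
$$\sup_Q|w|\lesssim\Lambda^k\sup_{G'}|w|+2^{-k}\qquad(k\ge0).$$
Optimizing $k$ yields $\sup_Q|w|\lesssim(\sup_{G'}|w|)^{\log2/\log(2\Lambda)}$.

Partition $[0,1]^j$ into cubes of side $\eta$. The set $G$ fills a fraction at least $\kappa$ of one of them. By Chebyshev's inequality, $|w|\lesssim\|w\|_{L^2(G)}$ on half of that part. Apply the last estimate to this cube, and then successively to unions of two adjacent cubes. A bounded number of steps covers $[0,1]^j$. ∎

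**Case (R).** By linearity assume $R=1$. We have $\partial_tv-\Delta v=hg+e$. For sufficiently regular $\psi$ vanishing on $\Sigma=\partial\Omega\times(0,1)$, Green's formula gives
$$\iint(hg+e)\psi=\Big[\int_\Omega v\psi\Big]_{t=0}^{t=1}+\iint_\Sigma v\,\partial_\nu\psi-\iint v(\partial_t\psi+\Delta\psi).\tag{3}$$

*Step 1: the test function.* We dualize the classical spectral solution of the source problem (Rundell, 1980). Let $A=-\Delta$ with Dirichlet conditions, and put $\Gamma(\lambda)=\int_0^1g(t)\exp(-\lambda(1-t))\,dt$. Then $\Gamma(\lambda)\gtrsim1/\lambda$ on the spectrum of $A$. With $\varphi$ from Lemma 1, set
$$\psi(t)=\Gamma(A)^{-1}\exp(-(1-t)A)\,\varphi .$$
Then $\partial_t\psi+\Delta\psi=0$ and $\int_0^1g\psi\,dt=\varphi$. In particular, $\iint hg\psi=\int h\varphi$.

For $k=0,1,2$, the spectral theorem gives
$$\|A^{k/2}\psi(t)\|_2\lesssim\min\{\rho^{-2-k},(1-t)^{-1-k/2}\}\lesssim(1-t+\rho^2)^{-1-k/2}.$$
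Elliptic regularity and the trace inequality $\|\partial_\nu\psi\|^2_{L^2(\partial\Omega)}\lesssim\|\psi\|_{H^1}\|\psi\|_{H^2}$ give $\|\partial_\nu\psi(t)\|_{L^2(\partial\Omega)}\lesssim(1-t+\rho^2)^{-7/4}$. Consequently,
$$\int_0^1\|\psi\|_2\,dt\lesssim\log\frac2\rho,\qquad\int_0^1\|\partial_\nu\psi\|_{L^2(\partial\Omega)}dt\lesssim\rho^{-3/2},\qquad\int_0^1\|\Delta\psi\|_2\,dt\lesssim\rho^{-2}.\tag{4}$$

*Step 2: the data terms.* The Sobolev inequality on time intervals of length $\rho$ gives
$$\sup_t\|v(t)\|_{L^2(\partial\Omega)}\lesssim\rho^{-1/2}(\varepsilon_2+\rho^{r+2}).$$
By (4) and $\|\psi(t)\|_2\lesssim\rho^{-2}$, the right side of (3) is $O(\rho^{-2}\varepsilon_2+\rho^r)$.

*Step 3: the residual.* The function $\psi$ concentrates in a time layer of width $\rho^2$. We use the time regularity of $v$ to spread it over the wider layer
$$I=(1-\kappa,1),\qquad\kappa=\rho^{(2r+4)/(2r+3)}\in[\rho^2,\rho].\tag{5}$$
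By Cauchy–Schwarz and $\|\psi(t)\|_2\lesssim(1-t)^{-1}$, times outside $I$ contribute $O(\kappa^{-1/2}\varepsilon_1)$ to $\iint e\psi$.

On $I$, let $\Pi$ be the $L^2(I)$ projection onto polynomials in $t$ of degree at most $r+1$. Write $\Pi e=\sum_ie_i(x)P_i(t)$ with $P_i$ orthonormal. Then $\|e_i\|_2\le\varepsilon_1$ and $|P_i|\lesssim\kappa^{-1/2}$. The function $\int_IP_i\psi\,dt$ is obtained from $\varphi$ by a spectral multiplier of size
$$\lesssim\kappa^{-1/2}\lambda\int_I\exp(-\lambda(1-t))\,dt\le\kappa^{-1/2}.$$
So $\Pi e$ also contributes $O(\kappa^{-1/2}\varepsilon_1)$.

The remainder is
$$(1-\Pi)e=(1-\Pi)(\partial_tv-hg)-\Delta\tilde v,\qquad\tilde v=(1-\Pi)v .$$
For Hilbert-valued $F$ and $1\le k\le r+2$, Taylor's formula and the boundedness of $\Pi$ in the supremum norm give
$$\sup_I\|(1-\Pi)F\|\lesssim\kappa^{k-1/2}\|\partial_t^kF\|_{L^2(I)}.$$
Thus, uniformly on $I$,
$$\|(1-\Pi)(\partial_tv-hg)\|_2\lesssim\kappa^{r+1/2},\qquad\|\tilde v\|_2+\|\tilde v\|_{L^2(\partial\Omega)}\lesssim\kappa^{r+3/2}=\rho^{r+2}.$$
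Use $\int_\Omega\psi\Delta\tilde v=\int_\Omega\tilde v\Delta\psi-\int_{\partial\Omega}\tilde v\,\partial_\nu\psi$ and (4). The remainder contributes
$$\lesssim\kappa^{r+1/2}\log(2/\rho)+\rho^{r+2}\rho^{-2}\lesssim\rho^r .$$

*Step 4: conclusion.* Lemma 1 and (3) now give, for every $\rho\in(0,1]$,
$$\|h\|_2\lesssim\rho^r+\rho^{-(r+2)/(2r+3)}\varepsilon_1+\rho^{-2}\varepsilon_2 .$$
Note that $r+\frac{r+2}{2r+3}=r/\gamma_1$ and $r+2=r/\gamma_2$. The choice $\rho^r=\varepsilon_1^{\gamma_1}+\varepsilon_2^{\gamma_2}$ therefore bounds $\|h\|_2$ as claimed. If this number exceeds one, the proposition is trivial, and if it vanishes we let $\rho\to0$.

Finally, let $\psi$ solve $-\partial_t\psi-\Delta\psi=v$ with zero lateral and final values. Parabolic regularity gives $\|\psi(0)\|_2+\|\psi\|_{L^2(0,1;H^2)}\lesssim\|v\|_{L^2(\Omega_T)}$. Then (3) yields $\|v\|_{L^2(\Omega_T)}\lesssim\|h\|_2+\varepsilon_1+\varepsilon_2$, which finishes this case.

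**Case (H).** Assume $R=1$, so that $\varepsilon_1,\varepsilon_2\lesssim1$. We have $h=-\nabla\cdot(\sigma_1\nabla v)+\sigma_0v-e$. Interpolation between $L^2(\Omega_m)$ and $H^4(\Omega_m)$ gives $\|h\|_{L^2(\Omega_m)}\lesssim\varepsilon_2^{1/2}+\varepsilon_1$.

Apply Lemma 2 to $h$ on a patch that meets $\Omega_m$ in positive measure, and then along chains of overlapping patches. This gives $\|h\|_2\lesssim(\varepsilon_1+\varepsilon_2)^\gamma$ for some $\gamma\in(0,1)$. The energy identity
$$\int_\Omega\sigma_1|\nabla v|^2+\sigma_0v^2=\int_\Omega(h+e)v+\int_{\partial\Omega}\mathcal B(\hat u)v$$
gives $\|v\|_{H^1}\lesssim\|h\|_2+\varepsilon_1$. The resulting estimate remains true if $\gamma$ is decreased.

**Case (D).** Here $R\asymp1$, because $s\ge s_0$ and $R\le R_0$. By Sobolev embedding, $u\in C^2(\overline\Omega)$ and $s,\hat s\in C^1(\overline\Omega)$, with bounded norms. Put
$$F=-\nabla\cdot(h\nabla u)=e+\nabla\cdot(\hat s\nabla v).$$
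Interpolation gives $\|F\|_2\lesssim\varepsilon_1+\varepsilon_2^{r/(r+2)}$.

We use a variant of the multiplier argument of Bonito et al. (2017). With $w=h/s$ we have $F=wf-s\nabla u\cdot\nabla w$, and hence
$$\int_\Omega Fw=\frac12\int_\Omega fw^2-\frac12\int_{\partial\Omega}sw^2\partial_\nu u\ge\frac12\int_\Omega fw^2 .$$
The inequality holds because $u\ge0$ by the maximum principle, so that $\partial_\nu u\le0$. Thus $\int fh^2\lesssim\|F\|_2\|h\|_2$.

Since $f\gtrsim\rho^q$ on the support of $\varphi$, Lemma 1 gives
$$\|h\|_2\lesssim\rho^{-q/2}(\|F\|_2\|h\|_2)^{1/2}+\rho^r .$$
By Young's inequality, $\|h\|_2\lesssim\rho^{-q}\|F\|_2+\rho^r$. Optimizing $\rho$ gives $\|h\|_2\lesssim\|F\|_2^{r/(r+q)}$. Since $\|v\|_2=\varepsilon_2$, the proposition follows. ∎

### A.2 Proof of Theorem 2

We prove this theorem before Theorem 1, because its main lemma is needed there too. The use of level sets to bound empirical quadratic forms from below follows Koltchinskii and Mendelson (2015). No small-ball assumption is needed here.

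**Lemma 3.** *Let $P$ be a probability measure and $P_n$ the empirical measure of $n$ independent samples. Consider a family of vector-valued maps $\Phi$ for which the sets $\{|\xi\cdot\Phi|>1\}$ have VC dimension at most $V\le n$. With probability at least $1-\delta$, every $F=\Phi^\top Q\Phi$ with $Q\succeq0$ admits a set $G$ such that*
$$P(G^c)\le16\beta_n,\qquad\int_GF\,dP\le8P_nF .$$

*Proof.* We use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1) together with Sauer's lemma. With probability at least $1-\delta$, every set $S$ in the class satisfies $P(S)-P_n(S)\le2\sqrt{P(S)\beta_n}$. Hence $P(S)\le2P_n(S)+4\beta_n$.

The class contains $\{(\xi\cdot\Phi)^2>t\}$ for all $t>0$. Integrating over $t\in(0,1)$ gives
$$P\min\{1,(\xi\cdot\Phi)^2\}\le2P_n(\xi\cdot\Phi)^2+4\beta_n\qquad\text{for all }\xi,\Phi .$$
Average this over $\xi\sim N(0,Q/\lambda)$, where $\lambda>0$. At each point, $(\xi\cdot\Phi)^2$ has the law of $Z^2F/\lambda$, with $Z$ standard normal. Moreover,
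$$\min\{1,xZ^2\}\ge\min\{1,x\}\min\{1,Z^2\},\qquad\mathbb E\min\{1,Z^2\}=1-\sqrt{2/\pi}\,\exp(-1/2)>\tfrac12 .$$
Therefore
$$P\min\{\lambda,F\}\le4P_nF+8\beta_n\lambda .$$
If $P_nF>0$, take $\lambda=P_nF/(2\beta_n)$ and $G=\{F\le\lambda\}$. The right side equals $8P_nF=16\beta_n\lambda$, which gives both claims. If $P_nF=0$, divide by $\lambda$, let $\lambda\to0$, and take $G=\{F=0\}$. ∎

For any trunk, each residual at a grid point is a linear function of $\Phi_b(y)$. So $\ell_1$ and $\ell_2$ are nonnegative quadratic forms in $\Phi_b(y)$. The same holds for $\|\hat z\|^2=\sum_{i,j}b_ib_j\langle t_i,t_j\rangle$. Apply Lemma 3 and intersect the three sets. ∎

### A.3 Proof of Theorem 1

Let $X$ consist of $n$ independent uniform points in one of our $j$-dimensional sampling sets $S$, and put $|w|_X^2=n^{-1}\sum_{x\in X}w(x)^2$. The next lemma is a sampling inequality with equal weights; compare Wendland and Rieger (2005) and Krieg and Sonnleitner (2024).

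**Lemma 4.** *Let $k>j/2$ be an integer. With probability at least $1-\delta$, all $w\in H^k(S)$ satisfy*
$$\|w\|_{L^2}\lesssim|w|_X+\vartheta_n^{k/j}\|w\|_{H^k}.$$

*Proof.* Pull each patch back to the unit cube, where the sampling density lies between two positive constants. Let $B$ be a large constant. If $B\vartheta_n>1$, the claim is trivial. Otherwise divide the cube into cubes $Q$ of equal volume $\omega\in[B\vartheta_n,2^jB\vartheta_n]$.

On each $Q$, take a basis $(P_i)$ of the polynomials of degree less than $k$, orthonormal for normalized Lebesgue measure. These functions are uniformly bounded. The matrix with entries
$$(n\omega)^{-1}\sum_{x\in X\cap Q}P_i(x)P_{i'}(x)$$
has expectation between $cI$ and $CI$. By Bernstein's inequality for its entries, it lies between $cI/2$ and $2CI$ except with probability $C'\exp(-c'n\omega)$. There are $O(n)$ cubes in all patches together, so for large $B$ the total failure probability is at most $\delta$.

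On the good event, each $Q$ contains $O(n\omega)$ points, and $\|P\|^2_{L^2(Q)}\lesssim n^{-1}\sum_{X\cap Q}P^2$ for every polynomial $P$ of degree less than $k$. The Bramble–Hilbert lemma and Sobolev embedding provide such a $P$ with $\omega\sup_Q|w-P|^2\lesssim\omega^{2k/j}\|w\|^2_{H^k(Q)}$. Therefore
$$\|w\|^2_{L^2(Q)}\lesssim n^{-1}\sum_{X\cap Q}w^2+\omega^{2k/j}\|w\|^2_{H^k(Q)} .$$
Sum over the cubes and patches. ∎

**Lemma 5.** *There is $\theta\in(0,1)$ such that, if $n\ge C\log(4/\delta)$, then with probability at least $1-\delta$ all $w$ with $\|w\|_{\mathcal A(S)}\le1$ satisfy*
$$\sup|w|\lesssim\big(|w|_X+\exp(-cn^{1/j})\big)^\theta .$$

*Proof.* By a union bound it suffices to treat one patch. As in Lemma 2, there is a fixed partition of it on which $w$ is within $C2^{-k}$ of a piecewise polynomial $P$ of degree $k$. Let $\Phi$ list a basis of these piecewise polynomials, extended by zero. The sets $\{|\xi\cdot\Phi|>1\}$ are preimages of unions of two half-spaces, so we may take $V=C(k+1)^j$.

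Choose $k+1=\lfloor cn^{1/j}\rfloor$ with $c$ small. For $n\ge C\log(4/\delta)$, the number $16\beta_n$ is then at most half the probability of the patch. Lemma 3, applied to $P^2$, gives a subset $G$ of the patch with measure bounded below and $\|P\|_{L^2(G)}\lesssim|P|_X$. Hence $\|w\|_{L^2(G)}\lesssim|w|_X+2^{-k}$, and Lemma 2 applies. ∎

We apply these lemmas to each grid with $\delta/3$ in place of $\delta$, which changes only constants.

In cases (R) and (D), we have $\|e\|_{H^r}\lesssim R$ and $\|v\|_{H^{r+2}(\Omega_m)}\le R$. For (D), the first bound uses that $H^r$ is an algebra and $R\asymp1$. Lemma 4 gives $\varepsilon_i\lesssim\ell_i^{1/2}+\tau_iR$, and Proposition 1 gives (1).

In case (H), apply Lemma 5 to $e/R$, $\mathcal B(\hat u)/R$ and $v|_{\Omega_m}/R$. This gives $\varepsilon_i/R\lesssim(\ell_i^{1/2}/R+\tau_i)^\theta$. Proposition 1 then gives (1), once $\gamma$ is replaced by $\theta\gamma$. ∎

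### A.4 Proofs of Theorem 3 and Proposition 2

Let $G_0$ be the set from Theorem 2, and put $R(z)=\|z\|+\|\hat z\|$. Then $\int_{G_0}R^2d\mu\le16\mathcal R^2$. By Markov's inequality, $G=G_0\cap\{R\le R_0\}$ has the stated measure. Integrating (1) and using Hölder's inequality,
$$\int_GE^2d\mu\lesssim\sum_{i=1}^2\Big(\int_G(\ell_i+\tau_i^2R^2)\,d\mu\Big)^{\gamma_i}\Big(\int_GR^2d\mu\Big)^{1-\gamma_i}.$$
The bounds of Theorem 2 now give (2). ∎

For Proposition 2, note that $\mathcal Z$ is a closed subspace of $\mathcal H$ on which the sensor evaluations are continuous. Let $t_1,\dots,t_L\in\mathcal Z$ be their Riesz representers, let $T$ be their Gram matrix, and put $b(y)=T^+y$. Then $\hat z$ is the orthogonal projection of $z$ onto the span of the $t_l$. It solves the equation, matches the data, and has norm at most $\|z\|$.

The objective at this network is thus at most $S=N^{-1}\sum_i\|z_i\|^2$. For the trained network it follows that
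$$\mathcal L_{physics}\le2\tau_1^2S,\qquad\mathcal L_{data}\le2\tau_2^2S,\qquad\mathcal R^2\le\int\|z\|^2d\mu+2S .$$
Multiply (2) by $\mathcal R^2$ and insert these bounds. ∎

### A.5 Proofs of Proposition 3 and Theorem 4

**Lemma 6.** *Let $1\le m<n$ and $J\ge4n/\log(n/m)$. Given $J$ disjoint cells, each of probability at most $1/J$, a sample of size $n$ misses at least $m$ of them with probability at least $1/2$.*

*Proof.* Put $x=n/m$. The number of empty cells has mean at least $J\exp(-2n/J)\ge4m\sqrt x/\log x>5m$. The events that two given cells are empty are negatively correlated, so the variance is at most the mean. Chebyshev's inequality completes the proof. ∎

**Proof of Proposition 3.** In case (R), divide $\Omega$ into $n^d$ open cubes, where $n=\lceil(4L/\log L)^{1/d}\rceil$. By Lemma 6, with probability at least $1/2$ one of them contains the spatial coordinate of no sensor. Let $u$ be a fixed bump rescaled to that cube and constant in time, and let $s=-\Delta u$. Then $y=0$, $\|s\|_2\asymp n^{2-d/2}$ and $\|z\|\lesssim n^{r+2-d/2}$. Normalize $z$.

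In case (H), put $n=\lfloor L^{1/d}\rfloor$. The functions $\prod_i\cos(\pi k_ix_i)$ with $0\le k_i\le n$ span a space of dimension greater than $L$. It therefore contains a function $u$ with $\|u\|_2=1$ that vanishes at all sensors. Put $s=u-\Delta u$, so that $z\in\mathcal Z$ and $\|s\|_2\ge1$. The bound $\|\partial^\alpha u\|_2\le(\pi n)^{|\alpha|}$ gives $\|z\|\le\exp(Cn)$. Normalize again. ∎

**Proof of Theorem 4(a).** Let $1/\rho$ be a large integer, and put $\phi=\rho^{r+2}\prod_i\sin(\pi x_i/\rho)$.

For $\gamma_2$, concentrate $\mu$ at the solution $(\phi,-\Delta\phi)$ and use the zero network. Then
$$\mathcal R\asymp1,\qquad E\gtrsim\rho^r,\qquad\mathcal L_{physics}=0,\qquad\mathcal L_{data}\le\rho^{2r/\gamma_2}.$$
Letting first $K,L\to\infty$ and then $\rho\to0$ rules out any larger $\gamma_2$.

For $\gamma_1$, take $\kappa$ from (5). Choose $\chi(t)$ equal to one on $[\kappa,1-\kappa]$ and to zero near $0$ and $1$, with $|\chi^{(j)}|\lesssim\kappa^{-j}$. Concentrate $\mu$ at zero, and use the constant prediction $\hat z=(\chi\phi,-\Delta\phi)$. Its first component vanishes on $\partial\Omega_T$, so $\mathcal L_{data}=0$.

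A derivative of $\chi\phi$ of total order at most $r+2$, with $j\ge1$ time derivatives, has $L^2$ norm
$$\lesssim\kappa^{1/2}(\rho/\kappa)^j\le\kappa^{1/2}(\rho/\kappa)^{r+2}=1 .$$
The purely spatial derivatives are bounded too, and $\|\Delta\phi\|_{H^r}\asymp1$. Thus $\mathcal R\asymp1$ and $E\gtrsim\rho^r$.

The residual $e=\chi'\phi+(1-\chi)\Delta\phi$ is $O(\rho^r)$ and is supported on a set of measure at most $2\kappa$. Hence
$$\mathbb E\,\mathcal L_{physics}=\|e\|_{L^2(\Omega_T)}^2\lesssim\rho^{2r}\kappa=\rho^{2r/\gamma_1}.$$
Markov's inequality and the same limits rule out any larger $\gamma_1$.

**Proof of (b).** Concentrate $\mu$ at the pair from Proposition 3 and use the zero network. Both losses vanish, $\mathcal R=1$, and $E\gtrsim\tau_2^{\gamma_2}$. Let $K\to\infty$ and then $L\to\infty$.

**Proof of (c).** We hide most of the residual in the second example of (a) from the grid. Fix a small $\theta>0$, put $\eta=\theta K^{-1/(d+1)}$, and choose $\rho$ with $\rho^r\kappa^{1/2}\asymp\eta^r$. The constants below do not depend on $\theta$. As $K\to\infty$,
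$$\eta/\kappa\asymp\kappa^{\frac1{2r}-\frac1{2r+4}}\to0 .$$

Call a collocation point $x_k\in\Omega_T$ *isolated* if it is more than $2\eta$ away from the other collocation points and from $\partial\Omega_T$. Fix a smooth function $\omega$, supported in the unit ball of $\mathbb R^{d+1}$, that near the origin equals $-1/2$ times the square of the first spatial coordinate. Replace $\hat u=\chi\phi$ by
$$\chi\phi-\sum_{x_k\text{ isolated}}e(x_k)\,\eta^2\,\omega\big((\cdot-x_k)/\eta\big).$$
The bumps have disjoint supports inside $\Omega_T$. The residual now vanishes at the isolated points and is unchanged at the other collocation points.

The squared $H^{r+2}$ norm of the correction is $\lesssim\eta^{d+1-2r}\sum_ke(x_k)^2$, whose mean is $\lesssim\theta^{d+1}$. Given its position, a point has another point within distance $2\eta$ with probability $\lesssim\theta^{d+1}$. The part of $\Omega_T$ within $2\eta$ of the boundary has measure $\lesssim\eta$. For large $K$, the new physics loss therefore has mean
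$$\lesssim\rho^{2r}(\theta^{d+1}\kappa+\eta)\lesssim\theta^{d+1}\rho^{2r/\gamma_1}.$$
By Markov's inequality, with probability at least $1/2$ we have
$$\mathcal R\asymp1,\qquad\mathcal L_{data}=0,\qquad\mathcal L_{physics}\lesssim\theta^{d+1}\rho^{2r/\gamma_1},\qquad E\gtrsim\rho^r .$$
Suppose that (2) held with $\tau_1=o(K^{-r/(d+1)})$. Letting $L\to\infty$, dividing by $\rho^{2r}$, and letting $K\to\infty$ would give $1\lesssim\theta^{(d+1)\gamma_1}$. This is false for small $\theta$.

**Proof of (d).** Let $z_*$ be the normalized stationary solution whose first component is a multiple of $\prod_i\sin(\pi x_i)$. We give two examples with zero losses. In both, $K$ and $L$ are chosen so large that the right side of (2) is as small as required.

First put $m=\lfloor V/16\rfloor$, and let $z=\zeta z_*$ with $\zeta$ uniform on $[1,2]$. With probability tending to one as $L\to\infty$, some sensor has a nonzero reading, so $\zeta$ is a linear function of $y$. Take $p=1$ and $t_1=z_*$. Let the branch range over the continuous piecewise linear functions of $\zeta$ with at most $3m$ breakpoints; these are ReLU networks with one hidden layer. The sets defining $V$ are unions of at most $2(3m+1)$ intervals, so their VC dimension is at most $16m\le V$.

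Split $[1,2]$ into $J=\lceil4N/\log(N/m)\rceil$ equal cells. By Lemma 6, with probability at least $1/2>\delta$, some $m$ cells contain no training sample. Let $b(\zeta)$ be $\zeta$ plus a hat function of height one on each of these cells. Both losses vanish and $\mathcal R\asymp1$, but $E\gtrsim1$ on a set of measure $m/(2J)$. Estimate (2) forces $G$ to omit at least half of this set. Thus
$$\mu(G^c)\ge\frac{m\log(N/m)}{20N}\ge\frac{V\log(2eN/V)}{640N}.$$

Second, give $z_*$ the mass $\beta=\log(1/\delta)/(4N)\le1/2$, and put the remaining mass at zero. With probability $(1-\beta)^N\ge\sqrt\delta>\delta$, all training samples vanish. The zero network then has zero losses and $\mathcal R^2=\beta$. Estimate (2) forces $z_*\notin G$, so
$$\mu(G^c)\ge\beta\ge\frac{\log(4/\delta)}{8N}.$$
One of the two examples has $\mu(G^c)\ge\beta_N/1280$. ∎
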